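# HOW LARGE A SPECTRAL GAP CAN THE FLATTEST SLOPE METHOD TOLERATE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flattest slope method of L. Wu selects the Tikhonov parameter at the flattest point of the curve $(\ln(1/\lambda),\|x_\lambda\|)$, after the noise-dominated part of the curve has been discarded by inspection. We determine when the inspection can be omitted. The noise is Gaussian, and its variance per occupied octave of the spectrum is assumed to satisfy a two-sided growth condition, which leaves the spectral gaps unrestricted. With $R_i=\sigma_i/\sigma_{i+1}$, the globally flattest point then gives convergence in probability for every nonzero solution if and only if $R_i^{2/3}=O\big(1+\sum_{m<i}(R_m^{4/3}-1)\big)$. The same criterion governs the plot of $\|x_\lambda\|^\theta$ for $2/3<\theta\le2$, and the exponent $2/3$ is sharp. The quasi-optimality criterion requires a strictly stronger condition. For a power-law model of the solution with exponent in $(1/2,1)$, the flattest point is order optimal if and only if the $R_i$ are bounded.

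**Key words.** Tikhonov regularization, flattest slope method, simple L-curve, quasi-optimality, spectral gaps, Gaussian noise.

**AMS subject classifications.** 65J20, 65F22, 47A52.

## 1. Introduction.

Let $A$ be an injective compact operator between infinite-dimensional real Hilbert spaces, with singular values $\sigma_1\ge\sigma_2\ge\cdots>0$ and right singular vectors $v_i$. We wish to recover $x^\dagger\ne0$ from the Fourier coefficients

$$b_i=\sigma_i\langle x^\dagger,v_i\rangle+\delta\xi_i \tag{1.1}$$

of a perturbed right-hand side. The $\xi_i$ are centered and jointly Gaussian, and the level $\delta$ is unknown. The noise is *white* if the $\xi_i$ are independent with variance one. Tikhonov regularization gives

$$x_\lambda=\sum_i f_i\gamma_iv_i,\qquad f_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda^2},\qquad \gamma_i=\frac{b_i}{\sigma_i}. \tag{1.2}$$

Wu [9] proposed choosing $\lambda$ in two steps. One first identifies, graphically, the part of the curve $(\ln(1/\lambda),\|x_\lambda\|)$ that is insensitive to perturbations. One then takes the point of least slope on that part. The first step is there because the noise-dominated part can have flat portions of its own. In the analysis of a model problem in [9, §8], the same difficulty appears as a proviso that the ratios

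$$R_i=\sigma_i/\sigma_{i+1}$$

should not be too large.

We ask for which operators the first step is unnecessary. Under a growth condition (3.3) on the noise variances, we prove that the globally flattest point gives convergence in probability as $\delta\to0$, for every $x^\dagger\neq0$, if and only if

$$R_i^{2/3}\le C\Big(1+\sum_{m<i}\big(R_m^{4/3}-1\big)\Big)\quad\text{for some $C$ and all } i. \tag{1.3}$$

Thus a gap is harmful only when it is large compared with the gaps that precede it. With white noise, the method converges for the backward heat spectrum $\sigma_i=e^{-ci^2}$, although its ratios are unbounded. For $\sigma_i=\exp(-\beta^i)$ with $\beta>1$, it converges for all nonzero solutions exactly when $\beta\le2$.

The criterion is proved in §5, together with its counterpart for quasi-optimality. The scaling of the vertical axis, which is left open in [9, §4], is studied in §6. In §7 we show, for a model like that of [9], that bounded ratios are what is needed for the optimal order of convergence.

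## 2. Motivation.

No rule that ignores the noise level converges in the worst case [1], so convergence theorems must restrict the noise. The standard restriction is a Muckenhoupt-type inequality for the realized noise, due to Kindermann and Neubauer [5]. The slopes of $\|x_\lambda\|^2$ and $\ln\|x_\lambda\|$ reappear in the work of Kindermann and Raik [7] as the simple-L and simple-L ratio functionals, for which they prove convergence rates under this inequality. For random noise, Kindermann, Pereverzyev Jr. and Pilipenko [6] showed that the inequality holds almost surely in mildly ill-posed cases. They also showed that it fails almost surely for exponentially decaying singular values and independent Gaussian noise coefficients.

Bauer and Kindermann [2] analyze quasi-optimality with stochastic noise when both the approximation error and the propagated noise behave like geometric sequences. Bauer and Reiß [3] treat spectral cut-off with a random solution. From this line of work we borrow the idea of summing Gaussian small-ball probabilities over scales. Jahn [4] obtains convergence for general operators under white noise with a different rule, based on a modified discrepancy. Raus and Hämarik [8] observe numerically that quasi-optimality often fails on the test problem with the largest spectral gap. We know of no earlier result that determines which gaps the flattest slope method or quasi-optimality can tolerate.

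The following informal calculation explains (1.3). Between $\sigma_{i+1}$ and $\sigma_i$, the slope of $\|x_\lambda\|^2$ is roughly

$$\gamma_i^2(\lambda/\sigma_i)^2+\gamma_{i+1}^2(\sigma_{i+1}/\lambda)^4,$$

whose minimum is of order $|\gamma_i|^{4/3}|\gamma_{i+1}|^{2/3}R_i^{-4/3}$. If both coefficients are pure noise and $|\gamma_i|\approx1$, then $|\gamma_{i+1}|\approx R_i$. This produces a false plateau of slope $h\approx R_i^{-2/3}$.

The false plateau is selected only if the slope exceeds $h$ in every earlier gap. In a wide gap with index $m$, this requires $\gamma_m^2+\gamma_{m+1}^2\gtrsim hR_m^{4/3}$. The solution must therefore supply squared norm of order $R_i^{-2/3}\sum_{m<i}R_m^{4/3}$. One expects that a fixed solution can do so for arbitrarily late gaps only if this quantity has lower limit zero.

## 3. The rules and the noise model.

### 3.1. The rules.

For $q\in\{1,2\}$ and $0\le\theta\le2$, put

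$$H(\lambda)=\sum_i\gamma_i^2f_i^2(1-f_i)^q,\qquad S(\lambda)=\|x_\lambda\|^{\theta-2}H(\lambda). \tag{3.1}$$

For $q=1$, the function $H$ is that of [9, (8.6)]. In this case $S$ is a constant multiple of the slope of $\|x_\lambda\|^\theta$ against $\ln(1/\lambda)$, or of $\ln\|x_\lambda\|$ when $\theta=0$. Wu's method uses $\theta=1$, and the analysis in [9] uses $\theta=2$. The choice $q=\theta=2$ is quasi-optimality. We write

$$p=\frac{2q}{q+2}, \tag{3.2}$$

so that $p=2/3$ for the flattest slope and $p=1$ for quasi-optimality.

**Definition 3.1.** *The rule $(q,\theta)$ converges at $x^\dagger$ if, for each $\epsilon>0$, the following holds with probability tending to one as $\delta\to0$: the function $S$ attains its infimum on $(0,\sigma_1]$, and every minimizer $\hat\lambda$ satisfies $\|x_{\hat\lambda}-x^\dagger\|\le\epsilon$.*

### 3.2. Octaves.

Among the intervals $(2^{-m-1}\sigma_1,2^{-m}\sigma_1]$, $m\ge0$, keep those that contain a singular value. Write them as $(s_j/2,s_j]$, where $\sigma_1=s_1>s_2>\cdots$, and set

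$$B_j=\{i:s_j/2<\sigma_i\le s_j\},\qquad r_j=\frac{s_j}{s_{j+1}}\ge2,\qquad \tau_j^2=\sum_{i\in B_j}\mathbb E\,\xi_i^2 .$$

**Standing assumption.** All $\tau_j$ are positive. There are constants $C$ and $\rho<2$, and for each $\eta>0$ a constant $c_\eta>0$, such that

$$c_\eta2^{-\eta(j-k)}\le\tau_j/\tau_k\le C\rho^{\,j-k},\qquad k\le j. \tag{3.3}$$

This assumption involves neither the correlations of the noise nor the gaps $r_j$. For white noise, $\tau_j^2$ is the number of elements of $B_j$, and (3.3) holds in each of the following cases:

* $\sigma_i=i^{-\kappa}$ with $\kappa>1/2$;
* $\sigma_i=\exp(-ci^\kappa)$ with $c,\kappa>0$;
* the number of singular values per octave is bounded.

It continues to hold if empty octaves are inserted anywhere in these spectra. Since (3.3) gives $\sum\tau_j^2s_j^2<\infty$, almost surely $x_\lambda$ is defined for all $\lambda>0$, and $S$ is positive and continuous.

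Define

$$\Gamma_i=1+\sum_{m<i}(R_m^{2p}-1),\qquad G_j=1+\sum_{k<j}r_k^{2p}.$$

Our gap condition is

$$\sup_i R_i^p/\Gamma_i<\infty. \tag{$G_p$}$$

For $p=2/3$ it is (1.3). We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Lemma 3.2.** *Condition $(G_p)$ is equivalent to $\sup_jr_j^p/G_j<\infty$.*

*Proof.* If $m$ is the last index of $B_k$, then $r_k/2<R_m<2r_k$. The ratios belonging to the other indices of $B_k$ have product less than $2$, so together they contribute at most $3$ to $\Gamma_i$. For $i\in B_j$, it follows that $\Gamma_i\le4G_j+3j$ and $G_j\le4\Gamma_i+4j$. Moreover, $G_j\ge j$ and $\Gamma_i\ge1+2p\ln(\sigma_1/\sigma_i)\ge cj$. Hence $\Gamma_i\asymp G_j$, and the claim follows. □

## 4. Bounds for the slope.

Let $g_j$, $y_j$ and $z_j$ be the Euclidean norms, over $i\in B_j$, of the sequences $\gamma_i$, $\langle x^\dagger,v_i\rangle$ and $\delta\xi_i/\sigma_i$, respectively. Put $\nu_j=\delta\tau_j/s_j$. Then

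$$|g_j-y_j|\le z_j,\qquad \nu_j^2\le\mathbb Ez_j^2\le4\nu_j^2.$$

Since $s_k/s_j\ge2^{j-k}$, assumption (3.3) gives, for $k\le j$ and $0<\eta<1$,

$$\nu_{j+1}\asymp r_j\nu_j,\qquad \frac{\nu_j}{\nu_k}\ge c_\eta\Big(\frac{s_k}{s_j}\Big)^{1-\eta},\qquad \nu_js_j^2\le C\Big(\frac\rho2\Big)^{j-k}\nu_ks_k^2. \tag{4.1}$$

In particular, $\nu_j\ge c\,2^{(j-k)/2}\nu_k$.

For $i\in B_j$ we have $f_i\asymp\min\{1,s_j^2/\lambda^2\}$ and $1-f_i\asymp\min\{1,\lambda^2/s_j^2\}$. Also, $f_i\ge1/5$ when $\lambda\le s_j$. Therefore

$$H(\lambda)\asymp\sum_jg_j^2\min\big\{(\lambda/s_j)^{2q},(s_j/\lambda)^4\big\}, \tag{4.2}$$

with absolute constants. Set

$$U_j=\sum_{k\le j}g_k^2(s_j/s_k)^2,\qquad T_j=\sum_{k>j}g_k^2(s_k/s_{j+1})^4,$$

and let $U_j^\dagger,T_j^\dagger$ be the same sums with $y_k$ in place of $g_k$. Summing geometric series shows that

$$\sum_j(U_j^\dagger+T_j^\dagger)\le3\|x^\dagger\|^2. \tag{4.3}$$

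**Lemma 4.1.** *(a) For all $U,T,\lambda>0$,*

$$U(\lambda/s_j)^{2q}+T(s_{j+1}/\lambda)^4\ge U^{1-p/2}T^{p/2}r_j^{-2p}.$$

*(b) If $U_j\le U$ and $T_j\le M^2U$, where $0<M\le r_j$, then some $\lambda\le s_j$ satisfies $H(\lambda)\le CUM^pr_j^{-2p}$, with an absolute constant $C$.*

*Proof.* One term on the left of (a) increases with $\lambda$ and the other decreases. They are equal when $(\lambda/s_j)^{2q+4}=T/(Ur_j^4)$, and their common value is the right-hand side. This proves (a).

By (4.2), $H(\lambda)\le C\big(U_j(\lambda/s_j)^{2q}+T_j(s_{j+1}/\lambda)^4\big)$. Taking the above value of $\lambda$ with $T=M^2U$ proves (b). □

Fix $L\ge1$ and an index $j_0$ with $y_{j_0}>0$. For an index $l$, write $d_j=1+|j-l|$. Let $\Omega_l$ be the event that $z_{j_0}\le y_{j_0}/2$ and

$$z_j\le Ld_j^2\nu_j,\qquad g_j\ge\frac{\nu_j}{Ld_j^2}\qquad\text{for all }j. \tag{4.4}$$

**Lemma 4.2.** *For all sufficiently small $\delta$ and every $l$, we have $\mathbb P(\Omega_l)\ge1-10/L$.*

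*Proof.* Let $X$ be a Gaussian vector with arbitrary mean, whose covariance has eigenvalues $\mu_m$ and trace $\tau^2$. For $a>0$,

$$\mathbb Ee^{-a|X|^2}\le\prod_m(1+2a\mu_m)^{-1/2}\le(2a\tau^2)^{-1/2}.$$

Markov's inequality with $a=1/(2t^2\tau^2)$ gives $\mathbb P(|X|\le t\tau)\le\sqrt e\,t$.

Take $X=(b_i/\delta)_{i\in B_j}$. Since $g_j\ge\delta|X|/s_j$, the second inequality in (4.4) fails with probability at most $\sqrt e/(Ld_j^2)$. The first fails with probability at most $2/(Ld_j^2)$, because $\mathbb Ez_j\le2\nu_j$. As $\sum_jd_j^{-2}\le\pi^2/3-1$, these probabilities sum to less than $9/L$. Finally, $z_{j_0}\to0$ in probability as $\delta\to0$. □

From now on, the positive constants $c,C$ may depend on $A$, the law of $(\xi_i)$, $x^\dagger$, $q$, $\theta$ and $L$. They do not depend on $\delta$, $\lambda$, any running index, or the parameter $\epsilon$ used below.

Let $x_\lambda^0$ be the regularized solution for exact data, and let $Z(\lambda)=\|x_\lambda-x_\lambda^0\|$ be the propagated noise. Both $Z(\lambda)$ and $\|x_\lambda\|$ are nonincreasing in $\lambda$. For $\lambda\in I_j:=(s_{j+1},s_j]$, put

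$$W(\lambda)=\nu_{j+1}(s_{j+1}/\lambda)^2,\qquad V(\lambda)=\nu_j+W(\lambda).$$

By (4.1), $V(s_j)\le C\nu_j$.

**Lemma 4.3.** *On $\Omega_l$, for every $j$ and every $\lambda\in I_j$,*

$$U_j\le2U_j^\dagger+Cd_j^4\nu_j^2,\qquad T_j\le2T_j^\dagger+Cd_j^4\nu_{j+1}^2, \tag{4.5}$$

$$Z\le Cd_j^2V,\qquad H\ge cd_j^{-4}\big(r_j^{-p}\nu_j^2+W^2\big), \tag{4.6}$$

$$S\ge cd_j^{-8}r_j^{-p}\min\{V^2,V^\theta\}, \tag{4.7}$$

$$H\ge c\lambda^{2q},\qquad S\le CH. \tag{4.8}$$

*Proof.* Using (4.1), (4.4) and $d_k\le(1+|k-j|)d_j$, we obtain

$$\sum_{k\le j}z_k^2\le Cd_j^4\nu_j^2,\qquad \sum_{k>j}z_k^2s_k^4\le Cd_j^4\nu_{j+1}^2s_{j+1}^4.$$

These inequalities give (4.5). They also give the bound for $Z$, since

$$Z^2\le\sum_{k\le j}z_k^2+\lambda^{-4}\sum_{k>j}z_k^2s_k^4. \tag{4.9}$$

Keeping only the terms $j$ and $j+1$ in (4.2) yields $H\ge cd_j^{-4}\big(\nu_j^2(\lambda/s_j)^{2q}+W^2\big)$. By Lemma 4.1(a) and $\nu_{j+1}\asymp r_j\nu_j$, the expression in parentheses is at least $cr_j^{-p}\nu_j^2$. It is also at least $W^2$, so (4.6) holds.

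In particular, $H\ge cd_j^{-4}r_j^{-p}V^2$. Together with $\|x_\lambda\|\le\|x^\dagger\|+Z\le Cd_j^2\max\{1,V\}$, this gives (4.7).

Finally, $g_{j_0}\ge y_{j_0}/2$. Hence $H\ge c\lambda^{2q}$ and $\|x_\lambda\|\ge c$ on $(0,\sigma_1]$, which proves (4.8). □

The next lemma says that, under $(G_p)$, the growth of the noise outweighs the depth of all later plateaus.

**Lemma 4.4.** *If $(G_p)$ holds and $\theta'>p$, then there is a constant $C$ such that*

$$d_j^8r_j^p\le CG_l(\nu_j/\nu_l)^{\theta'}\qquad\text{whenever } j\ge l.$$

*Proof.* Fix $p'\in(p,\theta')$ and consider $G_{k+1}/G_k=1+r_k^{2p}/G_k$. By Lemma 3.2, this quotient is at most $1+Cr_k^p$. It is therefore at most $r_k^{p'}$ if $r_k$ exceeds a suitable constant $r_*$. If $r_k\le r_*$, it is at most $1+r_*^{2p}/k\le2^{p'}\le r_k^{p'}$ for large $k$.

Thus $G_{k+1}\le r_k^{p'}G_k$ for all large $k$, and

$$r_j^p\le CG_j\le CG_l(s_l/s_j)^{p'}.$$

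Choose $\eta>0$ with $p'+\eta\le(1-\eta)\theta'$. Since $d_j^8\le C(s_l/s_j)^\eta$, the result follows from (4.1). □

## 5. The convergence criterion.

**Theorem 5.1.** *Assume (3.3) and $(G_p)$, and let $p<\theta\le2$. Then the rule $(q,\theta)$ converges at every $x^\dagger\ne0$.*

*Proof.* Fix $L$, and then a small $\epsilon\in(0,1)$. By (4.3), there is an index $k_0$ with

$$\sum_{k\ge k_0}(U_k^\dagger+T_k^\dagger)\le\epsilon^2.$$

Let $l$ be the first index with $\nu_l\ge\epsilon$. As $\delta\to0$ we have $l\to\infty$, so we may assume that $l\ge k_0+2$ and $G_l\ge2G_{k_0}$. Put $M=\nu_l/\epsilon$. Then $1\le M\le Cr_{l-1}$ by (4.1). We work on $\Omega_l$.

*Step 1. An upper bound for the least slope.* Let $h=\inf_{(0,\sigma_1]}H$. Lemma 4.1(b), with $U=U_k+T_k$ and with $1$ in place of $M$, gives $hr_k^{2p}\le C(U_k+T_k)$. By (4.5), (4.1) and $\nu_{l-1}<\epsilon$,

$$h\sum_{k=k_0}^{l-2}r_k^{2p}\le C\epsilon^2+C\sum_{k\le l-1}d_k^4\nu_k^2\le C\epsilon^2.$$

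In particular, $h\le C\epsilon^2$.

For the remaining gap, (4.5) gives $U_{l-1}\le C\epsilon^2$ and $T_{l-1}\le C\epsilon^2M^2$. Apply Lemma 4.1(b) with $\min\{M,r_{l-1}\}\asymp M$ in place of $M$. This gives $hr_{l-1}^{2p}\le C\epsilon^2M^p$. Adding the two estimates, we get $h(G_l-G_{k_0})\le C\epsilon^2M^p$. By (4.8),

$$\inf S\le C\epsilon^2\min\{1,M^p/G_l\}. \tag{5.1}$$

*Step 2. Minimizers exist, and they satisfy $Z(\hat\lambda)\le C\epsilon$.* First let $\lambda\in I_j$ with $j\ge l$, and put $t=V(\lambda)/\epsilon$. Then

$$t\ge M\nu_j/\nu_l\ge c\,2^{(j-l)/2},\qquad \min\{V^2,V^\theta\}\ge c\epsilon^2t^\theta.$$

Fix $\theta'\in(p,\theta)$. Lemma 4.4 gives

$$d_j^8r_j^p\le CG_l(t/M)^{\theta'}\le CG_l\,t^{\theta'}M^{-p}.$$

Hence, by (4.7),

$$S(\lambda)\ge c\epsilon^2\,\frac{M^p}{G_l}\,t^{\theta-\theta'}. \tag{5.2}$$

Thus $S\to\infty$ as $\lambda\to0$, and minimizers exist. If a minimizer lies in $I_j$ with $j\ge l$, then (5.1) and (5.2) force $t\le C$. It follows that $d_j\le C$, and (4.6) gives $Z(\hat\lambda)\le C\epsilon$.

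On $I_{l-1}$ we have $d_{l-1}=2$ and $\nu_{l-1}<\epsilon$, so (4.6) gives $S\ge c\min\{W^2,W^\theta\}$. If a minimizer lies there and $\epsilon$ is small, (5.1) forces $W\le C\epsilon$. Again $Z(\hat\lambda)\le C\epsilon$.

If $\hat\lambda>s_{l-1}$, then $Z(\hat\lambda)\le Z(s_{l-1})\le C\epsilon$.

*Step 3. The approximation error.* By Step 2, $\|x_{\hat\lambda}\|\le C$, so $H(\hat\lambda)\le CS(\hat\lambda)\le C\epsilon^2$. By (4.8), $\hat\lambda\le C\epsilon^{1/q}$. For all small $\delta$, with probability at least $1-10/L$, every minimizer therefore satisfies

$$\|x_{\hat\lambda}-x^\dagger\|\le C\epsilon+\sup_{\lambda\le C\epsilon^{1/q}}\|x_\lambda^0-x^\dagger\|.$$

For fixed $L$, the right-hand side tends to zero with $\epsilon$. Since $L$ is arbitrary, the rule converges. □

The converse uses a gliding hump construction.

**Theorem 5.2.** *Assume (3.3), suppose that $(G_p)$ fails, and let $0\le\theta\le2$. There are a sequence $\delta_n\to0$ and a dense set of nonzero solutions $x^\dagger$ with the following property. For every $K$, the probability at level $\delta_n$ that $S$ has a minimizer with $\|x_{\hat\lambda}\|\le K$ tends to zero.*

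*Proof.* By Lemma 3.2, we can choose $2\le j_1<j_2<\cdots$ with $r_{j_n}^p\ge2^nG_{j_n}$. Put $r_0=1$, and for $k\le j_n$ define $a_{n,k}>0$ by

$$a_{n,k}^2=\frac1{n^2}\left(\frac1{(1+j_n-k)^2}+\frac{r_{k-1}^{2p}+r_k^{2p}\mathbf 1_{\{k<j_n\}}}{G_{j_n}}\right).$$

Set $a_{n,k}=0$ for $k>j_n$. Then $\sum_ka_{n,k}^2\le4/n^2$.

Consider the solutions that satisfy $y_k\ge a_{n,k}$ for all $k$, once $n$ is large enough. They form a dense set. Indeed, raising the block norms of any vector to at least $\sup_{n\ge n_0}a_{n,k}$ moves it by a squared distance of at most $4\sum_{n\ge n_0}n^{-2}$. Fix such a solution.

Write $j=j_n$ and choose $\delta_n$ so that $\nu_j=n$. By (3.3), $\delta_n\le Cn2^{-j/2}\to0$. We work on $\Omega_j$, with $n$ large.

We first check that the noise cannot cancel the solution. Let $k\le j$. If $y_k\ge2Ld_k^2\nu_k$, then $g_k\ge y_k/2$. Otherwise, (4.4) gives $g_k\ge y_k/(2L^2d_k^4)$, and

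$$\frac1{nd_k}\le y_k<2Ld_k^2\nu_k\le Cnd_k^22^{-d_k/2}.$$

This implies $d_k^4\le Cn^2d_k^72^{-d_k/2}\le Cn^2$. In both cases, $g_k\ge cn^{-2}y_k$.

For $k<j$, it follows that $g_k^2$ and $g_{k+1}^2$ are both at least $cn^{-6}r_k^{2p}/G_j$. By (4.2) and Lemma 4.1(a), $H\ge cn^{-6}/G_j$ on $I_k$. On these intervals we also have $\|x_\lambda\|\le\|x^\dagger\|+Z(s_j)\le Cn$. Therefore

$$S\ge cn^{-8}/G_j\quad\text{on }(s_j,\sigma_1].$$

On the other hand, (4.5) gives $U_j\le Cn^2$ and $T_j\le Cn^2r_j^2$. Lemma 4.1(b) with $M=r_j$, followed by (4.8), yields

$$\inf S\le Cn^2r_j^{-p}\le Cn^22^{-n}/G_j.$$

For large $n$, every minimizer thus lies in $(0,s_j]$. There $\|x_\lambda\|\ge g_j/5\ge n/(5L)$. Since $L$ is arbitrary, Lemma 4.2 completes the proof. □

**Corollary 5.3.** *Assume (3.3).*

*(a) For $2/3<\theta\le2$, the flattest slope rule $(1,\theta)$ converges at every nonzero solution if and only if (1.3) holds.*

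*(b) Quasi-optimality converges at every nonzero solution if and only if $R_i=O\big(1+\sum_{m<i}(R_m^2-1)\big)$.*

*(c) The condition in (b) implies (1.3), but not conversely.*

*Proof.* Parts (a) and (b) follow from Theorems 5.1 and 5.2. The implication in (c) follows from Lemma 3.2 and the inequality $(1+\sum r_k^2)^{2/3}\le1+\sum r_k^{4/3}$. Example 3 below shows that it cannot be reversed. □

In the following examples the noise is white.

*Example 1.* Let $\sigma_i=\exp(-ci^\kappa)$. The ratios are bounded if $\kappa\le1$, and $R_i\le R_{i-1}^2$ for large $i$ if $\kappa>1$. Both methods converge at every nonzero solution, for every $\kappa>0$.

*Example 2.* Let $\sigma_i=\exp(-\beta^i)$ with $\beta>1$. Then $R_i=R_{i-1}^\beta$ and $\Gamma_i\asymp R_{i-1}^{2p}$, so $(G_p)$ holds exactly when $\beta\le2$.

For $\beta>2$, the discrete Picard condition does not prevent failure. Take the decreasing coefficients $\langle x^\dagger,v_i\rangle=1/i$, and use $j=n$ in the proof of Theorem 5.2. There we get $g_k\ge cy_k/d_k^4\ge cj^{-5}$ for $k\le j$, so $S\ge cj^{-12}/G_j$ on $(s_j,\sigma_1]$. We also have $\inf S\le Cj^2r_j^{-p}$. Since $r_j^p/G_j$ grows faster than any power of $j$, the same divergence follows.

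*Example 3.* Let $R_i=2$, except that $R_i=i^{3/2}$ for $i=2^{4^n}$, $n\ge1$. Condition (1.3) holds, since its right-hand side is at least of order $i$. At the exceptional indices $\sum_{m<i}R_m^2=O(i)$, so the condition in (b) fails. For this operator the flattest slope method converges at every nonzero solution, while quasi-optimality fails on a dense set.

## 6. The scale of the vertical axis.

Corollary 5.3 shows that, under (3.3), the plots of $\|x_\lambda\|$ and $\|x_\lambda\|^2$ succeed for exactly the same operators. This supports the passage from one to the other in [9, §8]. Stronger compression of the axis changes the answer.

**Theorem 6.1.** *Let the noise be white and $q=1$. Fix any $x^\dagger$ and any $\delta>0$. In each of the following cases, almost surely $\inf S=0$, so that no flattest point exists:*

*(a) $0\le\theta\le2/3$ and $\sigma_i=2^{-2^i}$, a spectrum that satisfies (3.3) and (1.3);*

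*(b) $\theta=0$ and the number of singular values per octave is bounded.*

*Proof.* (a) Here $B_j=\{j\}$, $s_j=\sigma_j$, $r_j=1/\sigma_j$ and $\nu_j=\delta/\sigma_j$. Fix $\eta\in(0,1)$. By the Borel–Cantelli lemmas, almost surely $|\xi_k|\le k$ for all large $k$, and infinitely many $j$ satisfy $1\le|\xi_j|\le2$ and $|\xi_{j+1}|\le\eta$.

Because the ratios grow doubly exponentially, $U_j=g_j^2+o(\nu_j^2)$ and $T_j=g_{j+1}^2+o(\nu_{j+1}^2)$. For large $j$ of the above kind, we therefore have

$$g_j\ge\nu_j/2,\qquad U_j\le5\nu_j^2,\qquad T_j\le5\eta^2r_j^2\nu_j^2.$$

Lemma 4.1(b) with $M=\eta r_j$ gives a $\lambda\le s_j$ with $H(\lambda)\le C\nu_j^2\eta^{2/3}r_j^{-2/3}$. At this point $\|x_\lambda\|\ge\nu_j/10$, so

$$S(\lambda)\le C\delta^\theta\eta^{2/3}\sigma_j^{2/3-\theta}\le C\delta^\theta\eta^{2/3}.$$

Now let $\eta\to0$ along a sequence.

(b) Fix $\eta\in(0,1)$ and put $Y_j=\sum_{k>j}g_k^2(s_k/s_j)^4$. At $\lambda=\eta s_j$, the first $j$ blocks have $1-f_i\le4\eta^2$, and $\|x_\lambda\|\ge g_j/5$. Hence

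$$S(\eta s_j)\le4\eta^2+25\eta^{-4}Y_j/g_j^2.$$

By (4.1), $\mathbb EY_j\le C_0\nu_j^2$ for large $j$. The events $Y_j\le2C_0\nu_j^2$ and $g_j\ge\eta^{-3}\nu_j$ are independent. The first has probability at least $1/2$. The probability of the second is bounded below uniformly in $j$, since the $\tau_j$ are bounded. With positive probability, both events therefore occur for infinitely many $j$, and then $\liminf_{\lambda\to0}S\le(4+50C_0)\eta^2$.

Almost surely $\|x_\lambda\|\to\infty$ as $\lambda\to0$. Thus this lower limit is unchanged if finitely many $\xi_i$ are altered. By Kolmogorov's zero-one law it is almost surely constant, and since $\eta$ is arbitrary, the constant is zero. □

Part (b) is closely related to the almost sure failure of the Muckenhoupt inequality in [6, Theorem 3]. Together with Theorem 5.1, it separates two rules that have the same error bounds under that inequality [7]. For exponential decay and white noise, the simple-L rule converges, while the simple-L ratio functional has no global minimizer.

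## 7. A model for the solution.

In the model of [9, (8.9)], the exact coefficients decay like $\sigma_i^\alpha$. We use the version

$$y_j\asymp s_j^\alpha,\qquad 0<\alpha<1, \tag{7.1}$$

which holds for $|\langle x^\dagger,v_i\rangle|\asymp\sigma_i^\alpha$ when the sets $B_j$ have bounded size. As a benchmark we take

$$\mathcal E(\delta)=\inf_{\lambda>0}\big(\mathbb E\|x_\lambda-x^\dagger\|^2\big)^{1/2}.$$

Part (a) of the next theorem is in the spirit of [2]. Part (b) shows that its hypothesis on the ratios is necessary when $\alpha>1/2$.

**Theorem 7.1.** *Assume (3.3) and (7.1). Let $q=1$, $0<\theta\le2$ and $L\ge1$.*

*(a) Suppose that the $R_i$ are bounded. For small $\delta$, with probability at least $1-10/L$, minimizers exist and all satisfy $\|x_{\hat\lambda}-x^\dagger\|\le C\mathcal E(\delta)$.*

*(b) Suppose that $\alpha>1/2$ and that the $R_i$ are unbounded, so that $r_k\to\infty$ along a subsequence. Along it there are levels $\delta_k\to0$ such that, for large $k$ and with probability at least $1-10/L$, every minimizer satisfies*

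$$\|x_{\hat\lambda}-x^\dagger\|\ge c\,r_k^{(2\alpha-1)/3}\,\mathcal E(\delta_k).$$

*Proof.* Summing geometric series in (7.1) gives $U_j^\dagger\le Cs_j^{2\alpha}$, $T_j^\dagger\le Cs_{j+1}^{2\alpha}$ and

$$\|x_\lambda^0-x^\dagger\|\le C\big(s_j^\alpha(\lambda/s_j)^2+s_{j+1}^\alpha\big),\qquad\lambda\in I_j. \tag{7.2}$$

Also, $\mathbb E\|x_\lambda-x^\dagger\|^2=\|x_\lambda^0-x^\dagger\|^2+\mathbb EZ^2$, and $\mathbb EZ^2\le CV^2$ by (4.9) and (4.1).

(a) Let $l$ be the first index with $\nu_l\ge s_l^\alpha$, and put $\epsilon=s_l^\alpha$. Since the $r_j$ are bounded, $\nu_l\asymp\epsilon$. For $\lambda\ge s_l$ the approximation error is at least $y_l/2$, and for $\lambda\le s_l$ we have $\mathbb EZ^2\ge\nu_l^2/25$. Thus $\mathcal E(\delta)\ge c\epsilon$.

On $\Omega_l$, Lemma 4.1(b), (4.5) and (4.8) give $\inf S\le C\epsilon^2$. For $j\ge l$, (4.7) gives

$$S\ge c\epsilon^2d_j^{-8}2^{\theta(j-l)/2}\quad\text{on }I_j.$$

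If $l-j$ exceeds a suitable constant, then $z_j\le Cd_j^22^{-(l-j)/2}\epsilon\le y_j/2$. In that case $\|x_\lambda\|\le C$ on $I_j$, and (4.2) gives

$$S\ge cs_j^{2\alpha}\ge c\epsilon^24^{\alpha(l-j)}\quad\text{on }I_j.$$

Hence minimizers exist, and they lie in intervals $I_j$ with $|j-l|\le C$. By (4.6) and (7.2), their error is at most $C\epsilon$.

(b) Write $r=r_k$, and choose $\delta_k$ so that $\nu_k=s_{k+1}^\alpha$. Then $\delta_k\to0$ by (3.3). Evaluating the mean square error at $\lambda^2=s_ks_{k+1}$ gives

$$\mathcal E(\delta_k)\le Cs_{k+1}^\alpha=Cs_k^\alpha r^{-\alpha}. \tag{7.3}$$

Put $\omega=r^{-(1+\alpha)/3}$. Since $\alpha>1/2$, we have $r^{-\alpha}=o(\omega)$. On $\Omega_k$, (4.5) gives $U_k\le Cs_k^{2\alpha}$ and $T_k\le Cs_k^{2\alpha}r^{2-2\alpha}$. Lemma 4.1(b) with $M=r^{1-\alpha}$, followed by (4.8), shows that

$$\inf S\le Cs_k^{2\alpha}\omega^2.$$

We claim that every minimizer has error at least $cs_k^\alpha\omega$. We may assume that the error is at most one, so that $H(\hat\lambda)\le CS(\hat\lambda)\le Cs_k^{2\alpha}\omega^2$. Note also that $z_k\le L\nu_k=o(y_k)$.

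If $\hat\lambda\ge s_k$, the error in block $k$ is at least $y_k/2-z_k\ge cs_k^\alpha$, and the claim holds.

If $\hat\lambda<s_k$, then (4.2) gives $H(\hat\lambda)\ge cs_k^{2\alpha}(\hat\lambda/s_k)^2$, so $\hat\lambda\le Cs_k\omega$. Since $r\omega\ge1$, the filter factors in block $k+1$ are at least $c(r\omega)^{-2}$. Moreover, $g_{k+1}\ge c\nu_{k+1}\ge cs_k^\alpha r^{1-\alpha}$. The error in that block is therefore at least

$$c(r\omega)^{-2}s_k^\alpha r^{1-\alpha}-y_{k+1}\ge s_k^\alpha(c\omega-Cr^{-\alpha}).$$

This proves the claim for large $k$. Comparison with (7.3) completes the proof, because $\omega r^\alpha=r^{(2\alpha-1)/3}$. □

## 8. Conclusions.

Under the growth condition (3.3), the globally flattest point of the curve $(\ln(1/\lambda),\|x_\lambda\|)$ gives convergence in probability for every nonzero solution exactly when (1.3) holds. No smoothness of the solution and no independence of the noise coefficients are needed. The result covers severely ill-posed problems for which the Muckenhoupt inequality fails almost surely. It also shows that the flattest slope method tolerates strictly more spectra than quasi-optimality.

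The proviso on the ratios in [9] thus has two precise forms. Convergence for all nonzero solutions requires only (1.3), whereas order optimality in the model (7.1) with $1/2<\alpha<1$ requires bounded ratios. The backward heat spectrum satisfies the first condition and not the second.

We have not characterized convergence for $\theta\le2/3$, or for spectra whose multiplicities are too irregular for (3.3).
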